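# Decentralized Detection with Signaling against a Deadline: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers must decide a binary hypothesis by time $T$. An observer can communicate only by stopping for good and sending one bit. We ask how small the probability of error can be. Given the hypothesis, the observations are independent across observers and i.i.d. in time, and each observer's two laws are distinct and mutually absolutely continuous. We show that the least error probability is $\exp\{-CT+\Theta(T^{1/3})\}$, where $C$ is the centralized Chernoff information. Suppose further that the observers have the same Chernoff parameter and that simultaneous stops are resolved in favor of an observer with the largest Chernoff information. We then find the exact coefficient of $T^{1/3}$, in terms of the first zero of the derivative of the Airy function. We also find the exact coefficient for two-threshold policies, and it is strictly larger. For identical observers it is larger by the factor $2^{2/3}$.

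## I. Introduction

In decentralized detection, several sensors observe one environment and try to reach a decision with little communication. In static versions the amount of data is fixed in advance [1]. In sequential versions the sensors also choose when to stop. For a single sensor, an optimal stopping rule compares the posterior belief with two thresholds [2]. This remains true for several sensors that cannot see each other's decisions [3].

Nayyar and Teneketzis [4] studied two observers who do see each other's decisions. The first to stop sends a bit, and the other makes the final decision by a deadline $T$. They showed that four thresholds suffice, and gave an example in which two do not. That example has $T=3$, observation laws that change with time, and a high cost of error. One-way communication and larger networks are treated in [5], [6].

These results describe the form of optimal policies. We ask how reliable the optimal decision is. The difficulty is that time serves two purposes in this model. The stopping time is the only way to say more than one bit, but an observer who stops early gives up its remaining observations.

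A centralized detector has error probability $\exp\{-CT+O(\log T)\}$ [7], [8]. For i.i.d. observations with distinct, mutually absolutely continuous laws, we show that the two observers lose a further factor $\exp\{\Theta(T^{1/3})\}$. We determine the constant when the observers share a Chernoff parameter and the one who prevails in a tie is at least as informative as the other. For example, if identical observers test a Gaussian mean, then at any signal-to-noise ratio the least error probability is
$$\exp\{-C[T-(0.2546\ldots+o(1))T^{1/3}]\}.$$
With two-threshold policies, $0.2546\ldots$ becomes $0.4043\ldots$. Thus, when errors are costly enough, the failure of two thresholds found in [4] already occurs in the most standard model.

The closest results on error probabilities concern networks that exchange real numbers at every step. There the loss is a constant factor [9], whose exact value was found in [10]. The price we pay per discarded observation is the same as the one appearing in [10]. Without a deadline, asymptotically optimal sequential tests with one-bit messages are given in [11], [12]. Transmission times are used to encode likelihood ratios in [13]. Our lower bound adapts the rectangle argument of communication complexity [14]. We know of no earlier determination of the error asymptotics for the model of [4].

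Section II states the problem and Section III collects three estimates. Section IV proves lower bounds, and Section V constructs policies. Section VI combines the two, and Section VII concludes. The lemmas are proved in the appendices.

*Notation:* We write $Y_{1:t}$ for $(Y_1,\dots,Y_t)$ and $P_h$ for probability given $H=h$. Throughout, $n:=T^{1/3}$. Terms $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on the observation laws and on fixed constants, and are uniform in everything else.

## II. Problem Formulation

The hypothesis $H\in\{0,1\}$ has prior $P(H=0)=p_0\in(0,1)$. Observer $i$, for $i=1,2$, sees $Y^i_1,Y^i_2,\dots$. We make two assumptions throughout.

1. Given $H=h$, all observations are independent, and $Y^i_t$ has density $f^i_h$ with respect to a fixed measure.
2. For each $i$, the laws $f^i_0$ and $f^i_1$ are distinct and mutually absolutely continuous.

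The rules are those of [4]. At time $t$, an active observer chooses
$$U^i_t=\gamma^i_t(Y^i_{1:t},U^1_{1:t-1},U^2_{1:t-1})\in\{0,1,b\},$$
where $b$ is a blank. It stops at the first time $\tau^i$ at which it does not send a blank, and $\tau^i\le T$ is required. The final decision is the message of the observer who stops last. If $\tau^1=\tau^2$, it is observer 2's message. We regard all $T$ observations of each observer as generated, whether or not they are used.

**Definition 1.** A policy is a *two-threshold policy* if it acts as follows while it has heard only blanks. It sends 1 when its posterior probability of $H=0$ is below a threshold, sends 0 when that probability is above a second threshold, and otherwise sends $b$. The thresholds may depend on time, and either inequality may be strict or weak. Nothing is required after the other observer has stopped.

*Problem E:* Find the behavior as $T\to\infty$ of $\mathcal E_T$, the infimum of the probability that the final decision differs from $H$. Do the same for $\mathcal E^{\rm th}_T$, the infimum over pairs of two-threshold policies.

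The objective in [4] also charges $K$ per step while both observers are active and $k$ per step while one is, where $K>k>0$. We return to it in Corollary 1.

## III. Preliminary Estimates

Let $\psi_i(w)=\log\int (f^i_0)^w(f^i_1)^{1-w}$. This function is continuous and strictly convex on $[0,1]$, is analytic inside, and vanishes at both ends. Let $\lambda\in(0,1)$ minimize $\psi_1+\psi_2$, and put
$$C_i=-\psi_i(\lambda),\qquad C=C_1+C_2,\qquad \mu_i=\psi_i'(\lambda),\qquad v_i=\psi_i''(\lambda).$$
Then $C_i,v_i>0$ and $\mu_1+\mu_2=0$. We also put
$$\lambda_0=1-\lambda,\qquad \lambda_1=\lambda,\qquad \theta=\lambda_0\lambda_1,\qquad q=\frac1{2v_1}+\frac1{2v_2}.$$

**Definition 2.** The observers are *matched* if $\mu_1=\mu_2=0$, that is, if $\psi_1$ and $\psi_2$ have the same minimizer (Chernoff parameter).

Identical observers are matched. So are any two observers who each test the mean of a Gaussian law.

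Let $Q$ be the measure under which all observations are independent and $Y^i_t$ has density $e^{C_i}(f^i_0)^\lambda(f^i_1)^{1-\lambda}$. Define
$$Z^i_t=(-1)^{i-1}\sum_{t'=1}^t\Big(\log\frac{f^i_0}{f^i_1}(Y^i_{t'})-\mu_i\Big).$$
Under $Q$, these are independent centered random walks with step variances $v_i$. The signs are chosen so that the centralized log-likelihood ratio is $Z^1_T-Z^2_T$.

The numbers $D_{i0}=C_i-\lambda_0\mu_i$ and $D_{i1}=C_i+\lambda_1\mu_i$ are the Kullback–Leibler divergences of the $Q$-law of $Y^i_t$ from $f^i_0$ and $f^i_1$. They are positive, and
$$D_{1h}+D_{2h}=C,\qquad \lambda_1D_{i0}+\lambda_0D_{i1}=C_i. \tag{1}$$
On the data $(Y^1_{1:t_1},Y^2_{1:t_2})$, with $s_i=T-t_i$, we have
$$\log\frac{dP_h}{dQ}=-CT+D_{1h}s_1+D_{2h}s_2+(-1)^h\lambda_h\,(Z^1_{t_1}-Z^2_{t_2}). \tag{2}$$

The first lemma bounds the events on which our policies err.

**Lemma 1.** For deterministic $t_i=T-s_i$ and real $z_1,z_2$, let
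$$\Omega_0=\{Z^1_{t_1}\le z_1,\ Z^2_{t_2}\ge z_2\},\qquad \Omega_1=\{Z^1_{t_1}\ge z_1,\ Z^2_{t_2}\le z_2\}.$$
Then
$$\log P_h(\Omega_h)\le -CT+D_{1h}s_1+D_{2h}s_2+(-1)^h\lambda_h(z_1-z_2)-I_1(z_1)-I_2(z_2).$$
The functions $I_i\ge0$ depend on $T$ and have two properties:

(i) $I_i(z)\ge z^2/(2v_iT)-O(1)$ when $z=O(n^2)$.

(ii) For each $B>0$ there is $\epsilon>0$, independent of $T$, such that $I_i(z)\ge\epsilon z^2/T$ for $|z|\le BT$.

*Proof.* See Appendix A. ∎

The second lemma concerns paths that stay nearly constant just before the deadline.

**Lemma 2.** Fix $A,R>0$. Let $t_0=T-\lfloor Rn\rfloor$, $\delta=n^{3/4}$, and
$$G^i_z=\{|Z^i_t-z|\le\delta\ \text{ for } t_0\le t\le T\}.$$
Then $\log Q(G^i_z)\ge -z^2/(2v_iT)-O(\log T)$ for $|z|\le An^2$.

*Proof.* See Appendix B. ∎

The third lemma supplies the constant. Let $-a=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, and define
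$$\kappa(\rho)=\frac{a}{(q\rho^2)^{1/3}},\qquad \rho_i=\frac1{\theta C_i},\qquad \bar\rho=\sum_{i=1}^2\sum_{h=0}^1\frac1{\lambda_hD_{ih}}.$$
For matched observers $D_{ih}=C_i$, so $\bar\rho=\rho_1+\rho_2$.

**Lemma 3.** Let $\rho>0$ and $\kappa=\kappa(\rho)$.

(i) There are a positive, locally Lipschitz function $\varphi$ on $\mathbb R$ and a positive, decreasing, integrable function $M$ on $[0,\infty)$ such that
$$\varphi(x)(\kappa+qx^2-p)\le M(p)\quad(x\in\mathbb R,\ p\ge0),\qquad \int_{\mathbb R}\varphi=2\rho\int_0^\infty M. \tag{3}$$

(ii) For $\ell>\kappa$, the solution of
$$\chi'(p)=\rho\,(\ell+q\chi(p)^2-p),\qquad\chi(0)=0, \tag{4}$$
satisfies $\chi'\ge\rho(\ell-\kappa)$ and tends to $+\infty$ at a finite point $p^*>0$.

*Proof.* See Appendix C. ∎

We state our results in terms of the normalized losses
$$L_T=\frac{\log\mathcal E_T+CT}{T^{1/3}},\qquad L^{\rm th}_T=\frac{\log\mathcal E^{\rm th}_T+CT}{T^{1/3}}.$$

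## IV. Lower Bounds

The hard data are those with $Z^1\approx Z^2$. We show that each possible outcome of the exchange can handle only a short piece of this diagonal, and that the piece shrinks the earlier the first stop occurs.

**Theorem 1.**

(i) $\liminf L_T\ge\kappa(\bar\rho)$.

(ii) For matched observers, $\liminf L^{\rm th}_T\ge\kappa(\max\{\rho_1,\rho_2\})$.

*Proof.* Take $\rho=\bar\rho$ in (i) and $\rho=\max\{\rho_1,\rho_2\}$ in (ii). Let $\kappa,\varphi,M$ be as in Lemma 3. Suppose the assertion fails. Then for some $\eta>0$ and infinitely many $T$, there are policies of the relevant class with error probability at most $\exp\{-CT+(\kappa-2\eta)n\}$. Fix $A>0$, and then $R$ with $R\min_{i,h}D_{ih}>\kappa+qA^2$. We use the notation of Lemma 2.

*Rectangles.* Let $\mathcal R(i,t,u,h)$ be the event that nobody stops before $t$, observer $i$ sends $u\in\{0,1\}$ at $t$, and the final decision is $1-h$. These $8T$ events cover the sample space. Each is an error under $H=h$, so
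$$\log P_h(\mathcal R(i,t,u,h))\le -CT+(\kappa-2\eta)n+O(1). \tag{5}$$

Each also has the form $S^1\cap S^2$, where $S^i$ depends only on $Y^i_{1:t}$ and $S^{3-i}$ depends only on $Y^{3-i}_{1:T}$. Indeed, $S^i$ says that observer $i$, hearing only blanks, stops at $t$ with message $u$. The event $S^{3-i}$ says that the other observer, hearing that sequence of messages, does not stop before $t$ and acts so that the final decision is $1-h$. This description includes ties.

Say that a rectangle $\mathcal R$ *serves* a point $z\in[-An^2,An^2]$ if
$$Q(\mathcal R\mid G^1_z\cap G^2_z)\ge\frac1{16T}.$$
Since the rectangles cover the sample space, every such point is served by one of them.

*Claim:* Let $T$ be large, and let $\mathcal R=\mathcal R(i,t,u,h)$ serve $z$ and $z'$. Then, with $s=\min\{T-t,\lfloor Rn\rfloor\}$,
$$\lambda_h|z-z'|+D_{ih}s\le(\kappa-\eta)n+qz^2/T. \tag{6}$$

*Proof of claim:* List the two points as $z_1,z_2$ so that $(-1)^h(z_1-z_2)=|z-z'|$. By independence, $Q(S^j\mid G^j_{z_j})\ge1/(16T)$ for $j=1,2$. Put $t_i=T-s$ and $t_{3-i}=T$. The event
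$$\mathcal R\cap\{|Z^j_{t_j}-z_j|\le\delta\text{ for }j=1,2\}$$
depends only on $(Y^1_{1:t_1},Y^2_{1:t_2})$. Its $Q$-probability is at least $Q(G^1_{z_1})Q(G^2_{z_2})/(16T)^2$. Hence (2) and Lemma 2 give
$$\log P_h(\mathcal R)\ge -CT+D_{ih}s+\lambda_h|z-z'|-\frac{z_1^2}{2v_1T}-\frac{z_2^2}{2v_2T}-o(n).$$
Comparison with (5) first shows that $|z-z'|=O(n)$. The two quadratic terms therefore sum to $qz^2/T+O(1)$, and (6) follows. This proves the claim.

Taking $z=z'$ in (6) and using the choice of $R$, we see that no rectangle with $t\le t_0$ serves any point.

*Weights.* Give the line the measure $n^{-2}\varphi(z/n^2)\,dz$, which we call weight. Suppose that $\mathcal R(i,T-s,u,h)$ serves $z=n^2x$, and put $p=\eta+D_{ih}s/n$. By (6), all the points it serves lie in an interval of length at most $n(\kappa+qx^2-p)/\lambda_h+O(1)$. On that interval $\varphi(\cdot/n^2)=\varphi(x)+O(1/n)$. By (3), the interval has weight at most
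$$\frac{M(\eta+D_{ih}s/n)}{\lambda_hn}+O(n^{-2}). \tag{7}$$

*Part (i).* Sum (7) over $i,u,h$ and $0\le s<Rn$. Since $M$ decreases,
$$\frac1n\sum_{s\ge0}M(\eta+Ds/n)\le \frac{M(\eta)}n+\frac1D\int_\eta^\infty M\qquad(D>0).$$
Letting $T\to\infty$ gives
$$\int_{-A}^A\varphi\le2\rho\int_\eta^\infty M. \tag{8}$$
As $A$ is arbitrary and $M>0$, this contradicts (3).

*Part (ii).* While observer $i$ hears only blanks, its posterior log-odds equal $\pm Z^i_t$ plus a deterministic constant. (Histories of probability zero can be disregarded.) Thus, at each time, a two-threshold policy stops on a lower and an upper half-line of values of $Z^i_t$, with a fixed message on each. A half-line may be empty or all of $\mathbb R$.

Of the two observers' lower half-lines at time $t$, one contains the other. Retain the larger, and do the same for the upper half-lines. This selects two pairs $(i,u)$ at each time, and their half-lines cover all four stopping regions.

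Call $z\in[-An^2,An^2]$ *regular* if it is farther than $\delta$ from every endpoint of a half-line used after $t_0$. The remaining points have weight $O(n\delta/n^2)=o(1)$. Given a regular $z$, let $t\le T$ be the first time after $t_0$ at which $z$ lies in a stopping region. Choose a retained pair $(i,u)$ whose half-line at time $t$ contains $z$.

Condition $Q$ on $G^1_z\cap G^2_z$. No rectangle with time at most $t_0$ serves $z$, so with probability at least $1/2$ nobody stops by $t_0$. On that event, by regularity, the first stop occurs at $t$ and observer $i$ sends $u$. Hence $z$ is served by $\mathcal R(i,t,u,0)$ or by $\mathcal R(i,t,u,1)$.

It therefore suffices to sum (7) over the retained pairs. We have $D_{ih}\ge\min\{C_1,C_2\}$ and $1/\lambda_0+1/\lambda_1=1/\theta$. The sum again gives (8), now with $\rho=\max\{\rho_1,\rho_2\}$, and this contradicts (3). ∎

## V. Construction of Policies

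Our policies use the stopping time to name an interval of values of $Z^i$.

**Definition 3.** A *scan* by observer $i$ is specified by levels $0=d_0<\dots<d_l<d_{l+1}=\infty$ and an integer lead $\sigma\ge1$. For $j=l,l-1,\dots,0$, the observer tests at time $t=T-\sigma-j$ whether $|Z^i_t|\ge d_j$. The scan ends at the first success. Its outcome is the *cell* $[d_j,d_{j+1}]$ if $Z^i_t\ge0$, and the cell $[-d_{j+1},-d_j]$ otherwise. The *rank* of this cell is $s=\sigma+j$.

To *announce* the cell, the observer stops when the scan ends. Observer 1 sends 0 for a positive cell and 1 for a negative cell. Observer 2 does the opposite.

The time and the message identify the cell. If the outcome is a cell $[x^-,x^+]$ of rank $s$, then the successful test and the preceding failed test give, for finite endpoints,
$$Z^i_t\ge x^-\quad\text{and}\quad Z^i_{t'}\le x^+, \tag{9}$$
where $t,t'\in\{T-s,T-s-1\}$ depend only on the cell. No estimate of overshoots will be needed.

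We next choose the levels. Let $r>0$ and $\rho=r/\theta$. Fix $\ell>\kappa(\rho)$, and take $\chi$ and $p^*$ from Lemma 3(ii). Fix constants in the following order:

- $R=rp^*+3$ and $B=C/\theta$;
- $\epsilon\le1/B$ as in Lemma 1(ii);
- $A$ so large that $\epsilon A\ge3$ and $\epsilon A^2\ge2CR$.

Let $m=\lfloor n^{1/2}\rfloor$, and let $N$ be the least multiple of $m$ that is at least $rn\chi^{-1}(A)$. For large $T$, define a grid by
$$c_j=n^2\chi\Big(\frac j{rn}\Big)\quad(0\le j\le N),\qquad c_{j+1}=c_j+\frac{\epsilon c_j^2}{2T}\quad(N\le j<N').$$
Here $N'$ is the first index with $c_{N'}\ge BT$, and $c_{N'+1}=\infty$. The intervals $\pm[c_j,c_{j+1}]$ are the *grid cells* of index $j$. Write $w_j=c_{j+1}-c_j$.

For $N\le j<N'$ we have $c_{j+1}\le\frac32c_j$, so $1/c_j-1/c_{j+1}\ge\epsilon/(3T)$. Since $c_N\ge An^2$, it follows that $N'-N\le n$. Thus $N'\le(R-2)n$ for large $T$.

For $j<N$, Taylor's formula and Lemma 3(ii) give
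$$c_j=O(n^2),\qquad w_j=\Theta(n),\qquad \theta w_j+\frac jr-\frac{qc_j^2}T=\ell n+O(1). \tag{10}$$

**Lemma 4.** Suppose that a grid cell of index $j$ is a cell of observer $i$'s scan, with rank $s\le Rn-1$. If $j<N$, suppose also that $C_is\le j/r+o(n)$. Then the other observer has a decision rule based on $Z^{3-i}_T$ such that, for $h=0,1$,
$$P_h(\text{the scan yields this cell and the rule errs})\le\exp\{-CT+\ell n+o(n)\}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.**

(i) $\limsup L^{\rm th}_T\le\kappa(\max\{\rho_1,\rho_2\})$.

(ii) If $C_1\le C_2$, then $\limsup L_T\le\kappa(\rho_1+\rho_2)$.

*Proof. Part (i).* Fix $i$ and take $r=1/C_i$. Observer $i$ scans the whole grid with lead 1 and announces its cell. The other observer waits until $T$ and uses the rule of Lemma 4. Both policies are two-threshold policies. A cell of index $j$ has rank $j+1$, so the lemma applies. There are $O(n)$ cells, and hence $\limsup L^{\rm th}_T\le\ell$. Let $\ell\downarrow\kappa(\rho_i)$ and choose the better $i$.

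*Part (ii).* Take $r=1/C_1+1/C_2$ and $\omega_i=1/(rC_i)$. Then $\omega_1+\omega_2=1$ and $\omega_1\ge\omega_2$. Put $m_1=\lfloor\omega_1m\rfloor$ and $g=\lfloor n^{1/4}\rfloor$. For $0\le\nu<N/m$, define the *zones* and their *cores* to be, respectively,
$$\pm[c_{\nu m},\,c_{\nu m+m_1}]\qquad\text{and}\qquad\pm[c_{\nu m+g},\,c_{\nu m+m_1-g}].$$
Until one of them stops, the observers act as follows.

- Observer 1 scans with lead $\lfloor n^{5/6}\rfloor$. Its levels are the grid points that lie in zones. It announces its cell if the cell is contained in a zone. Otherwise it remembers the cell and stays silent.
- Observer 2 scans with lead 1. Its levels are all the grid points that are not interior to a core. Each of its cells is thus a grid cell or a core. It always announces its cell.

Let $s_i(j)$ be the rank of observer $i$'s cells with inner endpoint $\pm c_j$. Every rank is at most $Rn-1$. Counting levels in each block of $m$ indices gives, for $j\le N$,
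$$s_1(j)=n^{5/6}+\omega_1j+O(n^{1/2}),\qquad s_2(j)=\omega_2j+O(n^{3/4}). \tag{11}$$
In particular $C_is_i(j)=j/r+o(n)$, so Lemma 4 applies to every grid cell that can be announced.

If $j$ indexes a grid cell in a zone, then $j+g+1\le N$ for large $T$. For such a $j$ and any level $c_{j'}$ of observer 2, (11) and $\omega_1\ge\omega_2$ give
$$j'\le j+g+1\quad\Longrightarrow\quad s_1(j)>s_2(j'). \tag{12}$$

Let $\Delta=g\min_{j<N}w_j$, which is of order $n^{5/4}$. Someone stops by time $T-1$, and there are three cases.

*Case A: One observer stops first, alone, and announces a grid cell.* The other waits until $T$ and uses the rule of Lemma 4. Summed over cells, this case contributes at most $\exp\{-CT+\ell n+o(n)\}$ to the error probability.

*Case B: Observer 2 stops first, alone, and announces a core.* Observer 1 completes its scan silently. Its cell is not contained in the zone of that core, because by (12) it would then have announced earlier. The zone is a union of observer 1's cells. So observer 1's cell lies entirely above or entirely below the core, at distance at least $\Delta$. At time $T$, observer 1 declares 0 in the first situation and 1 in the second.

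*Case C: Both stop at once.* Here $s_1(j)=s_2(j')$ for the two announced cells. By (12), $j'>j+g+1$, so $c_{j'}\ge c_{j+1}+\Delta$. If observer 2's cell is positive, it lies at least $\Delta$ above observer 1's cell, and the final decision is observer 2's message 1. If it is negative, it lies at least $\Delta$ below, and the final decision is 0.

In Cases B and C, therefore, the two cells are at least $\Delta$ apart, and the decision is 0 exactly when observer 1's cell is the higher one. For each such pair of cells, (9) and Lemma 1 bound the probability of error by
$$\exp\{-CT+CRn-\theta\Delta\}\le e^{-CT}$$
for large $T$. There are $O(n^2)$ pairs. Thus $\limsup L_T\le\ell$, and we let $\ell\downarrow\kappa(\rho_1+\rho_2)$. ∎

## VI. Characterization of the Optimal Error Probability

**Theorem 3.** Under the assumptions of Section II, both $\mathcal E_T$ and $\mathcal E_T^{\rm th}$ are of the form $\exp\{-CT+\Theta(T^{1/3})\}$, with a positive correction term. If, in addition, the observers are matched and $C_1\le C_2$, then
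$$\log\mathcal E_T=-CT+\kappa^*T^{1/3}+o(T^{1/3}),$$
$$\log\mathcal E^{\rm th}_T=-CT+\kappa^{\rm th}T^{1/3}+o(T^{1/3}),$$
where
$$\kappa^*=a\left(\frac{2v_1v_2}{v_1+v_2}\right)^{1/3}\left(\frac{\lambda(1-\lambda)C_1C_2}{C_1+C_2}\right)^{2/3},\qquad \kappa^{\rm th}=\Big(1+\frac{C_1}{C_2}\Big)^{2/3}\kappa^*.$$

*Proof.* The first statement follows from $L_T\le L_T^{\rm th}$ and parts (i) of Theorems 1 and 2. Under the additional hypotheses, $\bar\rho=\rho_1+\rho_2$ and $\max\{\rho_1,\rho_2\}=\rho_1$. The lower and upper bounds then coincide, giving $\kappa^*=\kappa(\rho_1+\rho_2)$ and $\kappa^{\rm th}=\kappa(\rho_1)$. ∎

**Corollary 1.** Consider the objective of [4] for matched observers with $C_1\le C_2$. Let the operating costs $K>k>0$ be fixed, and let a wrong final decision cost $W_T\ge e^{CT}$. Then the best cost of two-threshold policies exceeds the optimal cost by the factor
$$\exp\{(\kappa^{\rm th}-\kappa^*+o(1))T^{1/3}\},$$
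which tends to infinity.

*Proof.* The operating cost lies between $0$ and $KT$. By Theorem 3, $KT=o(W_T\mathcal E_T)$. So the two costs are $(1+o(1))W_T\mathcal E_T^{\rm th}$ and $(1+o(1))W_T\mathcal E_T$. ∎

*Discussion:* For tests of a Gaussian mean, $\lambda=1/2$ and $v_i=8C_i$. With $C_1\le C_2$, the optimal constant reduces to
$$\kappa^*=a\,\frac{C_1C_2}{C_1+C_2}.$$
For identical observers this is $aC/4$, which gives the numbers in the introduction.

Equation (10) explains the cube root. Stopping $s$ steps early costs order $s$ in the exponent, and a cell of width $w$ costs order $w$. Values near $z$ are discounted by order $z^2/T$. A loss of order $s$ therefore buys about $s$ cells of width about $s$. They must cover a range of order $\sqrt{sT}$, so $s^3$ must be of order $T$.

The proofs also show what two-threshold policies waste. Four messages are available at each time, two per observer. When the stopping regions are half-lines, one observer's region contains the other's at each end, so only two messages cover new parts of the diagonal. The policy of Theorem 2(ii) uses all four. To do so, observer 1 stays silent at some beliefs that are more extreme than those at which it stops. This is the behavior seen in the counterexample of [4].

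## VII. Conclusions

Two observers with i.i.d. data who can speak only by stopping attain the centralized Chernoff exponent. Under the assumptions of Section II, they lose a term of exact order $T^{1/3}$ in the logarithm of the error probability. For matched observers with $C_1\le C_2$, which includes all identical pairs, we found the optimal constant and showed that two-threshold policies miss it. For unmatched observers, or when $C_1>C_2$, Theorems 1 and 2 give explicit bounds, but we have not determined the optimal constant.

## Appendix A: Proof of Lemma 1

Let $\xi_0=\frac12\min\{\lambda_0,\lambda_1\}$ and $\Lambda_i(\xi)=\log E_Qe^{\xi Z^i_1}$. On $[-\xi_0,\xi_0]$, the function $\Lambda_i$ is analytic and nonnegative, and $\Lambda_i(\xi)=v_i\xi^2/2+O(|\xi|^3)$. Define
$$I_i(z)=\max_{|\xi|\le\xi_0}\{\xi z-T\Lambda_i(\xi)\}\ge0.$$
On $\Omega_h$, for any $|\xi_1|,|\xi_2|\le\xi_0$,
$$(-1)^h\lambda_h\big[(Z^1_{t_1}-z_1)-(Z^2_{t_2}-z_2)\big]=-\lambda_h\sum_i|Z^i_{t_i}-z_i|\le\sum_i\xi_i(Z^i_{t_i}-z_i).$$
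Insert this in (2), exponentiate, and integrate with respect to $Q$. Using $t_i\Lambda_i\le T\Lambda_i$ and optimizing over $\xi_1,\xi_2$ gives the stated inequality.

For (i), take $\xi=z/(v_iT)=O(1/n)$. For (ii), choose $V$ with $\Lambda_i(\xi)\le V\xi^2$ on $[-\xi_0,\xi_0]$ for both $i$. Then take $\xi=2\epsilon z/T$, where $2\epsilon B\le\xi_0$ and $4\epsilon V\le1$. ∎

## Appendix B: Proof of Lemma 2

With $\Lambda_i$ as in Appendix A, choose $\xi=O(1/n)$ such that $t_0\Lambda_i'(\xi)=z$. Tilt the first $t_0$ steps of $Z^i$ exponentially by $\xi$. The tilted steps have variance tending to $v_i$ and bounded third absolute moments, and their sum has mean $z$.

Since $\delta\to\infty$ and $\delta=o(\sqrt T)$, the Berry–Esseen theorem shows that the event $\{|Z^i_{t_0}-z|\le\delta/2\}$ has tilted probability at least $T^{-1/2}$ for large $T$. On this event, the logarithm of the density of $Q$ with respect to the tilted law is at least
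$$-\xi z+t_0\Lambda_i(\xi)-|\xi|\delta=-\frac{z^2}{2v_iT}+O(1).$$

The later steps are independent of this event. By Kolmogorov's inequality,
$$Q\Big(\max_{t_0\le t\le T}|Z^i_t-Z^i_{t_0}|>\delta/2\Big)\le\frac{4v_iRn}{\delta^2}\to0.$$
Combining these bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We use three standard facts [15]. The Airy function satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. It is positive and decreasing on $[-a,\infty)$. Both it and its derivative decay faster than any exponential at $+\infty$.

Let $F(p)=\mathrm{Ai}\big((q\rho^2)^{1/3}(p-\kappa)\big)$ for $p\ge0$. Then $F$ is positive and decreasing, $F'(0)=0$, and $F''=q\rho^2(p-\kappa)F$. Define
$$\zeta=-\frac{F'}{q\rho F},\qquad M(p)=\int_p^\infty F^2.$$
Then $\zeta(0)=0$ and $\zeta'=\rho(\kappa+q\zeta^2-p)$. The function $(F')^2/(q\rho^2)+(\kappa-p)F^2$ has derivative $-F^2$ and vanishes at infinity. Hence
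$$F(p)^2\big(\kappa+q\zeta(p)^2-p\big)=M(p),\qquad F^2\zeta'=\rho M. \tag{13}$$
Thus $\zeta'>0$ and $q\zeta^2>p-\kappa$, so $\zeta$ is a smooth increasing bijection of $[0,\infty)$ with smooth inverse.

*Part (i).* Define $\varphi(\pm\zeta(p))=F(p)^2$. The second identity in (13) gives $\int\varphi=2\rho\int M$. The function $M$ is convex, because $M'=-F^2$ increases. For $x=\pm\zeta(p')$, the first identity in (13) therefore gives
$$\varphi(x)(\kappa+qx^2-p)=M(p')+M'(p')(p-p')\le M(p).$$

*Part (ii).* The difference $y=\chi-\zeta$ satisfies $y(0)=0$ and
$$y'=\rho(\ell-\kappa)+\rho q\,y(y+2\zeta).$$
The right side is positive whenever $y\ge0$. Hence $y\ge0$ and $y'\ge\rho(\ell-\kappa)+\rho qy^2$, so $y$ blows up at a finite point. Finally, $\chi'=\zeta'+y'\ge\rho(\ell-\kappa)$. ∎

## Appendix D: Proof of Lemma 4

Let the cell be $[x^-,x^+]$, and suppose first that it is bounded. Let $z$ be a cut, to be chosen below. If $i=1$, observer 2 declares 1 exactly when $Z^2_T\ge z$. If $i=2$, observer 1 declares 1 exactly when $Z^1_T\le z$.

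By (9), each error event is contained in an event $\Omega_h$ of Lemma 1. Apart from $-CT+O(1)$ and the terms $-I_1-I_2$, the exponents for $h=0$ and $h=1$ are, respectively,
$$\begin{aligned}&D_{10}s+\lambda_0(x^+-z),&&D_{11}s+\lambda_1(z-x^-)&&\text{if }i=1,\\ &D_{20}s+\lambda_0(z-x^-),&&D_{21}s+\lambda_1(x^+-z)&&\text{if }i=2.\end{aligned}$$

*Case $j<N$.* Choose $z$ to make the two exponents equal. Their common value is their average with weights $\lambda_1$ and $\lambda_0$, which by (1) is $C_is+\theta w_j$. The numbers $|z|$, $|x^-|$ and $|x^+|$ all equal $c_j+O(n)$. So Lemma 1(i) gives $I_1+I_2\ge qc_j^2/T-O(1)$. By (10), the full exponent is at most
$$-CT+C_is+\theta w_j-\frac{qc_j^2}T+O(1)\le-CT+\ell n+o(n).$$

*Case $N\le j<N'$.* Let $z$ be the endpoint nearer to 0. Then $|z|=c_j<BT$, and Lemma 1(ii) gives $I_{3-i}(z)\ge\epsilon c_j^2/T=2w_j$. The full exponent is at most $-CT+CRn-w_j$. This is at most $-CT$, because $w_j\ge\epsilon A^2n/2\ge CRn$.

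*Case $j=N'$.* The cell is unbounded, and the other observer simply repeats the message. Apply (2) with $t_i=T-s$ and $t_{3-i}=0$. Under the hypothesis $h$ for which the message is wrong, the likelihood ratio on this outcome is at most $e^{-\lambda_hBT}\le e^{-CT}$. ∎

## References

[1] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerospace and Electronic Systems*, vol. 17, 1981.

[2] A. Wald, *Sequential Analysis*. Wiley, 1947.

[3] D. Teneketzis and Y.-C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, 1987.

[4] A. Nayyar and D. Teneketzis, "Decentralized detection with signaling," arXiv:1005.3062, 2010.

[5] A. Nayyar and D. Teneketzis, "A sequential problem in decentralized detection with communication," arXiv:0910.5264, 2009.

[6] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," arXiv:1403.3126, 2014.

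[7] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[8] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[9] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[10] M. Carpentiero, F. Scala, V. Matta and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[11] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Trans. Information Theory*, vol. 54, 2008.

[12] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," arXiv:0908.4262, 2009.

[13] Y. Yilmaz and X. Wang, "Sequential distributed detection in energy-constrained wireless sensor networks," arXiv:1301.6307, 2013.

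[14] A. C. Yao, "Some complexity questions related to distributive computing," *Proc. 11th ACM Symposium on Theory of Computing*, 1979.

[15] *NIST Digital Library of Mathematical Functions*, Chapter 9, "Airy and related functions."
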